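# The Limits of Nearest Neighbor Dispatch for Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dick et al. distribute data among $k$ machines by clustering a small sample and sending each new point to the $p$ machines that hold its nearest sampled neighbor. Their guarantees use a sample that is exponential in the dimension. We give lower bounds for this method, each with a matching upper bound.

If the sample size may not depend on the dimension, the best possible approximation ratio is exactly $3+\sqrt6$ for Euclidean $k$-means. In general metrics it is $5$ for $k$-median and $25$ for $k$-means. Balancing the machines, whatever the cost, takes $\Theta\big(\frac kp(\tau_q+\log\frac kp)\big)$ samples in $\mathbb R^q$, where $\tau_q$ is the strict kissing number. In fixed dimension $q\ge3$, additive error $\epsilon$ takes $\Theta(\epsilon^{-(q-1)})$ samples for $k$-median and $\Theta(\epsilon^{-q/2})$ for $k$-means.

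## 1 Introduction

**Motivation and Overview:** A distributed learner benefits when similar examples reach the same machine, provided the machines have comparable loads and each example is stored several times. Dick, Li, Pillutla, White, Balcan and Smola [1] model this as balanced clustering with $p$-replication. To make it scale, they cluster only a random sample $S$ and treat every other point like its nearest neighbor in $S$.

Their analysis of this step [1, Section 5] has two error terms. The first is the average distance to $S$, which they control in $\mathbb R^q$ with about $q^{q/2}\epsilon^{-(q+1)}$ samples. The second is the *bias*, the price of treating all points of a Voronoi cell alike. They control it under a probabilistic Lipschitz assumption, again with exponentially many samples. Their experiments, on the other hand, succeed with 10,000 samples in hundreds of dimensions. We ask how much of this gap a better analysis could close.

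**Our Contributions:** We determine what the method can guarantee in three senses.

- **Cost with a dimension-free sample:** We construct instances on which every way of assigning the cells to machines loses a factor close to $3+\sqrt6\approx5.449$ for Euclidean $k$-means. The dimension is only logarithmic in the sample size, so a better factor needs $2^{\Omega(q)}$ samples. We also show that this constant is attained. The corresponding constants in general metrics are $5$ and $25$ (Section 3).

- **Sample size for balance:** Over all densities on $\mathbb R^q$, the worst-case mass of the heaviest of $n$ random Voronoi cells has order $\min\{1,(\tau_q+\log n)/n\}$. This determines the sample size needed for balance up to an absolute constant (Section 4).

- **Rates in fixed dimension:** The worst-case bias has order $n^{-1/(q-1)}$ for $k$-median and $n^{-2/q}$ for $k$-means. No Lipschitz assumption is needed (Section 5).

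The lower bounds hold however the sample is clustered, even with full knowledge of the distribution. The upper bounds describe the best assignment of cells and make no claim about the time needed to find it. All results concern nearest neighbor dispatch from an i.i.d. sample. They do not restrict other rules, such as choosing the nearest center after adding offsets [2].

**Related Work:** Bubeck and von Luxburg [3] studied the consistency of clusterings that are constant on random Voronoi cells. Clustering through a set of representatives is known to lose at most a constant factor [4, 5], and our metric upper bound is that triangle inequality argument. The matching examples and the Euclidean constant are, to our knowledge, new. The Euclidean upper bound uses the sampling identity of Inaba et al. [6] and Maurey's empirical method [7]. Our placement of centers resembles the Johnson coverage instances of [8].

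Sample points with very large cells are known as hubs [9]. Stone's cone lemma [10] and its kissing number form [11] limit how often a point can be a near neighbor. Applied to the heaviest cell in the usual way, they multiply the geometric constant by $\log n$, whereas our bound adds the two. Bounds of order $\log n/n$ are known for nearly uniform densities in fixed dimension [12, 13]. Devroye et al. [14] found the limiting law of a typical cell.

Fast rates for $k$-means are usually proved by assuming that little mass lies near cluster boundaries [15]. Without balance constraints, optimal boundaries are known to have measure zero [16]. We derive the quantitative condition we need from optimality, by an exchange in the spirit of Hartigan's method [17].

## 2 Nearest Neighbor Dispatch

In this section, we fix the model and record two facts used throughout.

Let $\mu$ be a distribution of bounded support on a metric space $(\mathcal X,d)$. A *clustering* $(f,C)$ consists of centers $c_1,\dots,c_k\in\mathcal X$ and a map $f:\mathcal X\to[0,1]^k$ with $\sum_i f_i(x)=p$. Several machines may have their centers at the same location. In the Euclidean case $\mathcal X=\mathbb R^q$, so centers may lie anywhere.

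The clustering is *integral* if $f$ takes values in $\{0,1\}^k$. Machine $i$ has *load* $\mathbb E f_i(x)$, and the clustering is *feasible* if all loads lie in $[\ell,L]$, where $\ell\le p/k\le L$. The cost is
$$Q(f,C)=\mathbb E_{x\sim\mu}\sum_i f_i(x)\,d(x,c_i)^z,$$
with $z=1$ for $k$-median and $z=2$ for $k$-means. We often view $f(x)$ as the marginals of a random $p$-element set $T\subseteq[k]$.

Let $S=(s_1,\dots,s_n)$ be drawn i.i.d. from $\mu$. Its Voronoi cells are $V_1,\dots,V_n$, with ties going to the smallest index. Write $W(S)=\max_j\mu(V_j)$. An *$S$-rule* is a clustering whose map $f$ is constant on each cell. The extension algorithm of [1] always returns an integral $S$-rule.

The first fact is a standard rounding argument [18, 19], proved in the appendix.

**Lemma 1.** *Every $S$-rule can be replaced by an integral $S$-rule of no greater cost, changing each load by at most $W(S)$.*

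The second fact supplies the rule used in our upper bounds. Given a clustering $(f,C)$, its *averaged rule* keeps $C$ and replaces $f$ by its mean on each cell. Draw $(x,T)$ according to $\mu$ and $f$. Given the cell of $x$, let $(x',T')$ be a conditionally independent copy.

**Lemma 2.** *The averaged rule has the same loads as $(f,C)$, and its cost is $\mathbb E\sum_{i\in T'}d(x,c_i)^z$.*

*Proof.* Given $x$, the probability that $i\in T'$ is the mean of $f_i$ on the cell of $x$. Also, $T'$ and $T$ have the same law. ∎

## 3 Cost with a Dimension-Free Sample

In this section, we find the best ratio that can be guaranteed when the sample size does not depend on the space. Define
$$R=\begin{cases}5&\text{for metric $k$-median,}\\ 25&\text{for metric $k$-means,}\\ 3+\sqrt6&\text{for Euclidean $k$-means.}\end{cases}$$

**Theorem 3.** *For every $\epsilon>0$ there are $k_0$ and $n_0$ such that the following holds in each of the three settings. For every $p\ge1$ and $n\ge n_0$, with $k=pk_0$, there is a finitely supported $\mu$ with an integral clustering $(f^*,C^*)$ whose loads all equal $p/k$. With probability at least $1-\epsilon$, every $S$-rule, feasible or not, costs at least $(R-\epsilon)\,Q(f^*,C^*)>0$. In the Euclidean case the dimension is $O_\epsilon(\log n)$.*

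**Theorem 4.** *Let $k\ge2$ and $\epsilon,\delta\in(0,\frac12)$. Let $(f^*,C^*)$ be any clustering with all loads at least $\ell>0$. With probability at least $1-\delta$, its averaged rule costs at most $(R+\epsilon)\,Q(f^*,C^*)$, provided that*

- *$n\ge O\big(\frac{p}{\ell\epsilon}\log\frac k\delta\big)$ in the metric cases, or*
- *$n\ge k^{O(1/\epsilon)}\,\ell^{-1}\log\frac1\delta$ in the Euclidean case.*

### 3.1 Proof of Theorem 3

The idea is to put a little mass on hubs. Each hub draws points from many different clusters into one cell, and there are too many hubs to give each its own center. One combinatorial structure serves all three settings.

**Step 1: Hubs, spokes and sites.** Fix a small $\gamma>0$, and let $t=\lceil\gamma^{-3}\rceil$ and $N=\lceil t/\gamma\rceil$. A *word* is an element of $[N]^t$. A *site* is a word with one position blanked out. There are $k_0=tN^{t-1}$ sites.

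For large $n$, choose a multiple $H$ of $tN^t$ with $\gamma^2n/2\le H\le\gamma^2n$. There are $H$ *hubs*. Hub $r$ carries a word $w(r)$, and all words occur equally often. It has $t$ *spokes* $(r,1),\dots,(r,t)$. The site of spoke $(r,j)$ is $w(r)$ with position $j$ blanked. The distribution $\mu$ spreads mass $\gamma$ evenly over the hubs and mass $1-\gamma$ evenly over the spokes.

The clustering $(f^*,C^*)$ puts $p$ machines at every site and sends each spoke to the machines of its site. It divides the hubs of each word evenly among that word's $t$ sites. All loads equal $p/k$.

Both geometries below have the following property.

> $(*)$ Each spoke is strictly closer to its own hub than to any other hub or spoke.

**Step 2: What the sample sees.** Call a spoke *captured* if it is not in $S$ but its hub is. By $(*)$, the captured spokes of a hub lie in a single cell.

A hub is missed with probability at most $e^{-n\gamma/H}\le\gamma$. A spoke is sampled with probability at most $n/(Ht)\le2\gamma$. By Markov's inequality, with probability at least $1-\sqrt\gamma$, all but a $3\sqrt\gamma$ fraction of the spokes are captured. Assume this from now on.

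Call a hub *good* if at least $t/2$ of its spokes are captured, and let $G_r$ be the set of captured spokes of a good hub $r$. Every other hub has more uncaptured spokes than captured ones. So the sets $G_r$ contain at least a $1-6\sqrt\gamma$ fraction of all spokes.

Fix any $S$-rule. Let $m_{ir}$ be the mass that machine $i$ receives from $G_r$, and let $m_i=\sum_r m_{ir}$. The mass $m_{ir}$ is spread evenly over $G_r$ and is at most $1/H$. Hence the hubs of any one word contribute at most $N^{-t}$ to $m_i$. Since $kN^{-t}=pt/N\le p\gamma$,
$$\sum_{i=1}^k\big(m_i-N^{-t}\big)\ge p\big(1-O(\sqrt\gamma)\big).\tag{1}$$

**Step 3: The metric instance.** Join each spoke to its site by an edge of length $1$, and to its hub by an edge of length $2-\gamma$. Let $\mathcal X$ be the vertex set with the shortest path metric. Then $(*)$ holds, and $Q(f^*,C^*)\le p(1+9\gamma)$.

Give each spoke the word of its hub. Sites have no word. Every vertex at distance less than $5-2\gamma$ from spoke $(r,j)$ is of one of three kinds:

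- it has the word $w(r)$;
- it is the site of $(r,j)$; or
- its word differs from $w(r)$ in position $j$ only.

In the last two cases, the vertex and $r$ determine $j$. So unless $c_i$ has the word $w(r)$, at most one spoke of $r$ is at distance less than $5-2\gamma$ from $c_i$. Machine $i$ therefore pays at least
$$(5-2\gamma)^z\,(1-2/t)\,(m_i-N^{-t}).$$
By (1), the ratio is at least $5^z-O(\sqrt\gamma)$.

**Step 4: The Euclidean instance.** Take orthonormal vectors $g_{j,l}$ for $j\in[t]$ and $l\in[N]$. In an orthogonal subspace, take unit vectors $u_1,\dots,u_H$ with pairwise inner products at most $\gamma$. Random sign vectors achieve this in $O(\gamma^{-2}\log H)$ dimensions.

Put $a=\sqrt{2/3}$ and $b=\sqrt{(1+2\gamma)/3}$. With $w=w(r)$, place hub $r$, spoke $(r,j)$ and the site of that spoke at
$$h_r=\sum_{j'}g_{j',w_{j'}}+b\,u_r,\qquad h_r-a\,g_{j,w_j},\qquad\sum_{j'\ne j}g_{j',w_{j'}},$$
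respectively.

A spoke has squared distance $a^2$ to its hub and $2a^2$ to the other spokes of that hub. Its squared distance to every remaining hub or spoke is at least $2b^2(1-\gamma)>a^2$. This proves $(*)$.

A spoke has squared distance $(1-a)^2+b^2=2-2a+2\gamma/3$ to its site. A hub has squared distance $1+b^2$ to each site of its word. Thus
$$Q(f^*,C^*)\le p\big(2-2a+O(\gamma)\big).$$

The mean of the vectors $g_{j,w_j}$ over $G_r$ has norm at most $\sqrt{2/t}$. Expanding the square, the mean squared distance from $G_r$ to any point $c$ is at least
$$a^2+\|h_r-c\|^2-2a\sqrt{2/t}\,\|h_r-c\|\ \ge\ \big(1-\sqrt{2/t}\big)\big(a^2+\|h_r-c\|^2\big).$$
Hubs with different words have squared distance at least $2+2b^2(1-\gamma)\ge8/3$. So when $m_i>0$,
$$\sum_r m_{ir}\|h_r-c_i\|^2\ \ge\ \frac1{2m_i}\sum_{r,r'}m_{ir}m_{ir'}\|h_r-h_{r'}\|^2\ \ge\ \frac43\big(m_i-N^{-t}\big).$$
Since $a^2+4/3=2$, inequality (1) shows that the rule costs at least $2p(1-O(\sqrt\gamma))$. The ratio is therefore at least
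$$\frac1{1-a}-O(\sqrt\gamma)=3+\sqrt6-O(\sqrt\gamma).$$
Taking $\gamma$ small enough proves the theorem. ∎

In both instances, the ratio of the diameter to the smallest distance in the support is bounded in terms of $\epsilon$ alone. Every integral clustering thus has a constant margin. In particular, the probabilistic Lipschitz assumption of [1] does not avoid this lower bound.

### 3.2 Proof of Theorem 4

We prove the bound $R+O(\epsilon)$, which suffices after rescaling $\epsilon$.

Draw $(x,T)$ from $\mu$ and $f^*$, let $I$ be a uniform element of $T$, and put $c=c_I$. Define $c'$ in the same way from $(x',T')$. Then $\mathbb P(I=i)\ge\ell/p$. The given clustering costs $p\,\mathbb E\,d(x,c)^z$, and by Lemma 2 the averaged rule costs $p\,\mathbb E\,d(x,c')^z$.

**Step 1: A sample point near every center.** By Markov's inequality, one draw $s\sim\mu$ satisfies
$$d(s,c_i)^z\le(1+\epsilon)\,\mathbb E\big[d(x,c)^z\mid I=i\big]\tag{2}$$
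with probability at least $\epsilon\ell/(2p)$. So with probability at least $1-\delta/2$, the sample contains such a point for every $i$. Fix such a sample.

Write $\|\cdot\|_z$ for the $L^z$ norm of a random variable. Then $\|d(x,S)\|_z\le(2+\epsilon)\|d(x,c)\|_z$. Since $x$ and $x'$ have the same nearest neighbor,
$$\|d(x,c')\|_z\le\|d(x,S)\|_z+\|d(x',S)\|_z+\|d(x',c')\|_z\le(5+2\epsilon)\|d(x,c)\|_z.$$
This proves the metric cases, and also the case of zero cost. For the Euclidean case, scale so that $\mathbb E\|x-c\|^2=1$.

**Step 2: An identity for the cost.** Let $h$ be the nearest neighbor of $x$ in $S$, and let $\bar c$ be the mean of $c$ given the cell of $x$. Write
$$e=x-c,\qquad v=\bar c-c,\qquad\rho=\|x-h\|,\qquad A=\mathbb E\|v\|^2,\qquad B=\mathbb E\langle e,v\rangle.$$
Conditional independence gives
$$\mathbb E\|x-c'\|^2=1+2(A-B).$$
We have $h-x=(h-\bar c)+v-e$, and $v$ has mean zero on every cell. Hence
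$$A-B=\mathbb E\langle h-x,v\rangle\le\mathbb E\big[\rho\|v\|\big].\tag{3}$$
Since $B\le\sqrt A$, this implies $\sqrt A\le1+\|\rho\|_2\le4$.

Set $\theta=\sqrt{2/3}$, $\kappa=1+\sqrt6/2$ and $\lambda=\theta/(2\kappa)$. These satisfy
$$4\theta\kappa=\theta^2+2(1+\theta)^2\ge(1+2\theta)^2.\tag{4}$$
By (3), we have $A-B\le\mathbb E\Psi$, where
$$\Psi=(1+\theta)\rho\|v\|+\theta\langle e,v\rangle-\theta\|v\|^2.$$
As $1+2\kappa=3+\sqrt6$, it remains to show that $\mathbb E\Psi\le\kappa+O(\epsilon)$.

We use two pointwise bounds. First, $(1+\theta)\rho\|v\|\le\frac\kappa2\rho^2+\frac{(1+\theta)^2}{2\kappa}\|v\|^2$. With the equality in (4), this gives
$$\Psi\le\kappa\|e\|^2+\tfrac\kappa2\big(\rho^2-2\|e-\lambda v\|^2\big).\tag{5}$$
Second, $\rho\le\|e\|+d(c,S)$. With the inequality in (4), this gives
$$\Psi\le\kappa\|e\|^2+2\,d(c,S)\,\|v\|.\tag{6}$$

**Step 3: A net that does not depend on the sample.** Let $m=\lceil1/\epsilon\rceil$, and let $Y$ consist of all points
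$$(1-\lambda)c_i+\frac\lambda m\big(c_{j_1}+\dots+c_{j_m}\big).$$
Then $C^*\subseteq Y$ and $|Y|\le k^{m+1}$. Note that $e-\lambda v=x-(1-\lambda)c-\lambda\bar c$. Take $i=I$, and draw $j_1,\dots,j_m$ independently from the law of $I$ given the cell. Averaging over these draws shows that
$$d(x,Y)^2\le\|e-\lambda v\|^2+\tfrac1m\,\mathbb E\big[\|v\|^2\mid\text{cell}\big].\tag{7}$$

Partition the space into the Voronoi regions of $Y$. Call a region *heavy* if its mass is at least $\epsilon^2\ell/(p|Y|)$, and *light* otherwise.

For independent draws $x,s$ from $\mu$ conditioned on a region $P$, the mean of $\|x-s\|^2$ is twice the variance of $P$. It is therefore at most $2\,\mathbb E[d(x,Y)^2\mid P]$. By Markov's inequality, at least an $\epsilon/2$ fraction of the points $s\in P$ satisfy
$$\mathbb E_x\big[\|x-s\|^2\mid P\big]\le2(1+\epsilon)\,\mathbb E\big[d(x,Y)^2\mid P\big].$$
For the stated $n$, with probability at least $1-\delta/2$ the sample contains such a point in every heavy region. Using (7), $A\le16$ and $\mathbb E\,d(x,Y)^2\le1$, we then have
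$$\mathbb E\big[\rho^2;\text{heavy}\big]\le2\,\mathbb E\big[\|e-\lambda v\|^2;\text{heavy}\big]+O(\epsilon).$$

The light regions have total mass at most $\epsilon^2\ell/p$, and (2) gives $d(c,S)^2\le2p/\ell$. By Cauchy–Schwarz, $\mathbb E[d(c,S)\|v\|;\text{light}]=O(\epsilon)$. Applying (5) on the heavy regions and (6) on the light ones yields $\mathbb E\Psi\le\kappa+O(\epsilon)$. ∎

## 4 Sample Size for Balance

An integral rule cannot split a cell, so some machine has load at least $W(S)$. By Lemma 1, this is essentially the only obstacle to balance. In this section, we find the worst-case size of $W(S)$.

Let $\tau_q$ be the largest number of unit vectors in $\mathbb R^q$ whose pairwise angles all exceed $60^\circ$. The classical bounds on spherical codes [20] give
$$2^{(0.207-o(1))q}\le\tau_q\le2^{(0.401+o(1))q}.$$

**Theorem 5.**

*(a) If $\mu$ has a density on $\mathbb R^q$, then with probability at least $1-\delta$,*
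$$W(S)\le\frac{\mathrm e\,\big(\tau_q+\lceil\ln(n/\delta)\rceil\big)}{n}.$$

*(b) There is an absolute constant $c_0>0$ such that, for all $q$ and $n$, some density on $\mathbb R^q$ has $W(S)\ge c_0\min\{1,(\tau_q+\ln n)/n\}$ with probability at least $1/2$.*

Consider the capacities $\ell=p/(2k)$ and $L=2p/k$, which for $p=1$ are those of the experiments in [1]. If $W(S)\le p/(2k)$, rounding the constant map $f_i=p/k$ gives a feasible integral $S$-rule. If $W(S)>2p/k$, there is none. This gives the following.

**Corollary 6.** *Suppose $k/p$ exceeds an absolute constant. The least $n$ for which a feasible integral $S$-rule exists with probability at least $2/3$, for every density on $\mathbb R^q$, is $\Theta\big(\frac kp(\tau_q+\log\frac kp)\big)$.*

*Proof of Theorem 5(a).* Condition on $s_1=h$. Then $\mathbb E\,\mu(V_1)^m$ is the probability that $m$ fresh points all land in $V_1$. Pool these points with $s_2,\dots,s_n$. Almost surely, the $n-1+m$ pooled points have distinct positive distances to $h$.

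Draw an arc $x\to y$ if $\|y-h\|<\|x-h\|$ and the angle between $x-h$ and $y-h$ is at most $60^\circ$. For such an arc,
$$\|x-y\|^2\le\|x-h\|^2+\|y-h\|^2-\|x-h\|\,\|y-h\|<\|x-h\|^2.$$
So if all fresh points lie in $V_1$, no arc leaves the set of fresh points.

The graph is acyclic, and any $\tau_q+1$ vertices span an arc. Reachability is thus a partial order whose antichains have size at most $\tau_q$. By Dilworth's theorem, the vertices split into at most $\tau_q$ chains. A set that no arc leaves is determined by how many vertices it takes from each chain. Hence there are at most $\binom{\tau_q+m-1}{m}$ such sets of size $m$.

Given the pool, the fresh points form a uniformly random $m$-subset of it. Therefore
$$\mathbb E\,\mu(V_1)^m\le\frac{\binom{\tau_q+m-1}{m}}{\binom{n+m-1}{m}}\le\Big(\frac{\tau_q+m}{n}\Big)^m.$$
Markov's inequality gives $\mathbb P\big(\mu(V_1)>\mathrm e(\tau_q+m)/n\big)\le\mathrm e^{-m}$. Take $m=\lceil\ln(n/\delta)\rceil$ and a union bound over the cells. ∎

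*Proof of Theorem 5(b).* Since $W(S)\ge1/n$, we may assume that $n$ is large. We give one example for each of the two terms and use the better one.

For the logarithmic term, let $\mu$ be uniform on a unit segment. The largest gap between sample points is $(1+o(1))\ln n/n$ in probability, and at least half of it belongs to one cell.

For the other term, take $\tau_q$ unit vectors with pairwise distances greater than $1$. Some unit vector $u$ has positive inner product with $t=\lceil\tau_q/2\rceil$ of them, say $v_1,\dots,v_t$. Spread mass $M=\min\{\frac12,\frac t{8n}\}$ evenly over $v_1,\dots,v_t$. Spread the rest uniformly over the segment
$$\big\{\xi u:\ 0\le\xi\le\tfrac12\min_i\langle u,v_i\rangle\big\}.$$
Each distance $\|v_i-\xi u\|$ is at most $1$ and strictly decreases in $\xi$. So the sample point with the largest $\xi$ is the unique nearest neighbor of every unsampled $v_i$.

The segment is sampled with probability at least $1-2^{-n}$, and each $v_i$ is sampled with probability at most $1/8$. Hence, with probability at least $3/4-2^{-n}$, one cell has mass at least $M/2$.

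To obtain densities, add independent uniform noise from a small ball to every point. In both examples, the mass we counted has a unique nearest neighbor, and each such point keeps that neighbor once the noise is small enough. By Fatou's lemma, both bounds survive with a smaller constant and with probability at least $1/2$. ∎

## 5 Rates in Fixed Dimension

In this section, the dimension is fixed and the sample grows. Let the *bias* $\beta(S)$ be the least cost of a feasible $S$-rule minus the least cost of a feasible clustering. Implied constants may depend on $q$ and $k$.

**Theorem 7.** *Let $q\ge3$. Every $\mu$ on $\mathbb R^q$ whose support has diameter at most $1$ satisfies*
$$\mathbb E\,\beta(S)=\begin{cases}O(n^{-1/(q-1)})&\text{for $k$-median,}\\ O(n^{-2/q})&\text{for $k$-means.}\end{cases}$$
*For $k=2$, $p=1$ and every large $n$, each bound is attained up to a constant by some $\mu$. This remains true if the $S$-rule may ignore the capacities.*

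If $\mu$ has a density, Lemma 1 and Theorem 5 make the rule integral while moving each load by only $O(\log n/n)$, with high probability.

### 5.1 The upper bounds

An optimal feasible clustering $(f^*,C^*)$ exists. Indeed, the centers may be confined to the convex hull of the support, and the feasible maps $f$ form a weak-$*$ compact set. We bound the excess cost of its averaged rule.

**Step 1: Only boundaries matter.** For $i\ne j$, let
$$\varphi_{ij}(x)=\|x-c_j\|^z-\|x-c_i\|^z.$$
This function is $2$-Lipschitz, since $\|c_i-c_j\|\le1$. Let $E_{ij}$ be the event that $i\in T\setminus T'$ and $j\in T'\setminus T$.

Match $T\setminus T'$ to $T'\setminus T$ arbitrarily. By Lemma 2 and the symmetry of the two copies, the excess cost is half the expected sum of $\varphi_{ij}(x)-\varphi_{ij}(x')$ over matched pairs. Hence
$$\mathbb E\,\beta(S)\le\sum_{i,j:\ c_i\ne c_j}\mathbb E\big[\|x-x'\|;E_{ij}\big].$$

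Fix one such pair and write $\varphi=\varphi_{ij}$. Let $\nu$ be the law of $x$ restricted to the event $\{i\in T,\ j\notin T\}$. Define $\nu'$ in the same way with $i$ and $j$ exchanged. We may assume that both measures are nonzero.

Exchanging equal masses of $\nu$ and $\nu'$ between machines $i$ and $j$ preserves all loads. By optimality, there is a threshold $\xi$ such that $\varphi\ge\xi$ holds $\nu$-almost everywhere and $\varphi\le\xi$ holds $\nu'$-almost everywhere. On $E_{ij}$, the segment from $x$ to $x'$ therefore meets $\Gamma=\{\varphi=\xi\}$. This set is a hyperplane, one sheet of a hyperboloid of revolution, or a ray. In each case it is the boundary of a convex set.

**Step 2: Covering the boundary.** For $r=1,\frac12,\frac14,\dots$, let
$$P_r=\mathbb P\big(E_{ij}\text{ and }r/2<\max\{d(x,S),d(x',S)\}\le r\big),$$
where the probability includes the draw of $S$. On this event $\|x-x'\|\le2r$, so it suffices to bound $\sum_r rP_r$. Both points also lie in $\Gamma_r$, the set of points within distance $2r$ of $\Gamma$.

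A set of mass $m$ is missed by $S$ with probability $(1-m)^n$, and $m(1-m)^n\le1/n$. So if a fixed set $F$ is covered by $J$ sets of diameter $r/2$, then
$$\mathbb P\big(x\in F,\ d(x,S)>r/2\big)\le J/n.\tag{8}$$
The same holds for $x'$.

Because $\Gamma$ bounds a convex set, $O(r^{1-q})$ such sets cover the part of $\Gamma_r$ in the support. Thus
$$rP_r=O\big(\min\{r,\ r^{2-q}/n\}\big).\tag{9}$$
Summing over $r$ gives $O(n^{-1/(q-1)})$, as claimed for $k$-median.

**Step 3: Optimal $k$-means boundaries carry little mass away from one point.** Let $z=2$, so that $\Gamma_r$ is a slab. Let $\sigma$ and $\sigma'$ be the restrictions of $\nu$ and $\nu'$ to $\Gamma_r$. If either vanishes, then $P_r=0$. Otherwise, assume by symmetry that $\sigma'$ has at least as much mass as $\sigma$, and let $o$ be the mean of $\sigma'$. The point $o$ does not depend on $S$.

Take any part of $\sigma$, with mass $m$ and mean $y$. Exchange it with a multiple of $\sigma'$ of mass $m$. With the centers held fixed, the cost rises by $m(\varphi(y)-\varphi(o))\le8rm$.

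By optimality, $c_i$ was the mean of the data on machine $i$, whose load is some $w\le1$. The exchange moves this mean by $m(o-y)/w$. Moving $c_i$ to the new mean saves $m^2\|y-o\|^2/w$. The total cost cannot fall, so
$$m\,\|y-o\|^2\le8r.$$

Let $K\ge1$. Apply this inequality to the $2q$ half-spaces on which a coordinate of $x-o$ exceeds $Kr/\sqrt q$ in absolute value. We obtain
$$\sigma\big(\|x-o\|>Kr\big)=O\big(1/(K^2r)\big).$$
Outside this exceptional set, both $x$ and $x'$ lie in the part of $\Gamma_r$ within distance $(K+2)r$ of $o$. That part is covered by $O(K^{q-1})$ sets of diameter $r/2$. By (8), with $K=(n/r)^{1/(q+1)}$,
$$rP_r=O\big(K^{-2}+rK^{q-1}/n\big)=O\big((r/n)^{2/(q+1)}\big).$$
Use this bound for $r\le n^{-1/q}$, and (9) for larger $r$. Both sums are $O(n^{-2/q})$. ∎

### 5.2 The lower bounds

We construct distributions of constant diameter, which can then be rescaled.

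**Step 1: The distribution.** Let $\eta=1/1000$. Put mass $(1-\eta)/2$ on each of the two *anchors* $(\pm1,0)\in\mathbb R\times\mathbb R^{q-1}$. The remaining, *light*, mass $\eta$ has the law of an independent pair $(U,Z)$. Here $Z$ is uniform on the points of the grid $3r\,\mathbb Z^{q-1}$ in the unit ball, and:

- for $k$-median, $r=n^{-1/(q-1)}$ and $U$ is uniform on $\{-r,r\}$;
- for $k$-means, $r=n^{-1/q}$ and $U$ is uniform on $[-1,1]$.

Our benchmark splits the data by the sign of the first coordinate $x_1$. For $k$-median its centers are the anchors. For $k$-means they are the cluster means $o_\pm=(\pm(1-\eta/2),0)$. The benchmark is perfectly balanced and costs at most $2\eta$.

**Step 2: Many cells cross the boundary.** For a grid point $y$, let $I_y=[-r,r]\times\{y\}$. Both $I_y$ and $[-3r,3r]\times\{y\}$ have mass $\Theta(1/n)$. So with probability $\Omega(1)$, the larger set contains exactly one sample point and that point lies in $I_y$. In that case all of $I_y$ lies in one cell, and we call $y$ *joined*. Define
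$$\Lambda=\tfrac12\sum_{y\text{ joined}}\mathbb E_x\big[|x_1|;I_y\big]\le\eta.$$
There are $\Theta(r^{1-q})$ grid points, so $\mathbb E\Lambda=\Omega(r^{2-q}/n)$. This is the claimed rate in both cases. It remains to show that every $S$-rule costs at least $\Lambda$ more than the benchmark.

**Step 3: Moving the centers does not help.** We may assume that the rule costs at most $3\eta$. We may also assume that its centers lie in the ball of radius $\sqrt2$, which contains the support. Each anchor is then within $1/10$ of a center. Name the centers $c_\pm$ accordingly.

Let $\Delta(x)\in[0,1]$ be the fraction of $x$ sent to the center whose sign is opposite to that of $x_1$. The rule is constant on each joined $I_y$, and $\mu$ is symmetric there. Hence
$$\mathbb E\big[\Delta\,|x_1|;\text{light}\big]\ge\Lambda.$$

For $k$-median, move both centers onto the anchors. The cost of the light points rises by at most $\eta$ times the longer move, which is no more than the anchors were paying. After the move, the wrong center is farther from a light point than the right one by at least $4r/(\sqrt5+\sqrt2)\ge|x_1|$. So the excess is at least $\Lambda$.

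For $k$-means, let $D=\|c_+-o_+\|+\|c_--o_-\|$, so that $D\le1/3$. Splitting by sign with centers $c_\pm$ costs at least $D^2/4$ more than the benchmark. Sending $x$ to the wrong center adds at least
$$4(1-\eta/2)|x_1|-4\sqrt2\,D\ \ge\ 3|x_1|-6D.$$
The excess is therefore at least
$$\frac{D^2}4+\mathbb E\big[\Delta\,|x_1|\big]-\mathbb E\big(6D-2|x_1|\big)_+\ \ge\ \frac{D^2}4+\Lambda-9\eta D^2\ \ge\ \Lambda.\qquad∎$$

## 6 Conclusion

The exponential dependence on dimension in the guarantees for nearest neighbor dispatch cannot be removed. It is needed for balance when cells are kept whole. Even when cells may be split, it is needed for any $k$-means ratio below $3+\sqrt6$. In fixed dimension, the Lipschitz assumption can be dropped, and the optimal exponents of $1/\epsilon$ are $q-1$ for $k$-median and $q/2$ for $k$-means. We leave open the exact dimension-free ratio for Euclidean $k$-median, and how the ratios depend on $k$ when $k$ is small.

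## References

[1] T. Dick, M. Li, V. K. Pillutla, C. White, M. F. Balcan, A. Smola. Data driven resource allocation for distributed learning. arXiv:1512.04848.

[2] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.

[3] S. Bubeck, U. von Luxburg. Nearest neighbor clustering: a baseline method for consistent clustering with arbitrary objective functions. *JMLR*, 2009.

[4] S. Guha, A. Meyerson, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams: theory and practice. *IEEE TKDE*, 2003.

[5] A. Meyerson, L. O'Callaghan, S. Plotkin. A $k$-median algorithm with running time independent of data size. *Machine Learning*, 2004.

[6] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.

[7] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

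[8] V. Cohen-Addad, Karthik C. S., E. Lee. Johnson coverage hypothesis: inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. *SODA*, 2022.

[9] M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *JMLR*, 2010.

[10] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 1977.

[11] K. Zeger, A. Gersho. Number of nearest neighbors in a Euclidean code. *IEEE Trans. Information Theory*, 1994.

[12] A. J. Hu, A. Green, R. J. Tibshirani. The Voronoigram: minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514.

[13] S. Har-Peled. The prophet and the Voronoi diagram. arXiv:2604.23021.

[14] L. Devroye, L. Györfi, G. Lugosi, H. Walk. On the measure of Voronoi cells. arXiv:1512.04267.

[15] C. Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. *Annals of Statistics*, 2015.

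[16] S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[17] M. Telgarsky, A. Vattani. Hartigan's method: $k$-means clustering without Voronoi. *AISTATS*, 2010.

[18] D. Shmoys, É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 1993.

[19] E. Budish, Y.-K. Che, F. Kojima, P. Milgrom. Designing random allocation mechanisms: theory and applications. *American Economic Review*, 2013.

[20] J. H. Conway, N. J. A. Sloane. *Sphere Packings, Lattices and Groups*, 3rd edition. Springer, 1999.

## Appendix: Proofs from Section 2

**Lemma 1 (restated).** *Every $S$-rule can be replaced by an integral $S$-rule of no greater cost, changing each load by at most $W(S)$.*

*Proof.* Order the cells so that their masses satisfy $w_1\ge\dots\ge w_n$, and set $w_{n+1}=0$. Let $F_{ji}$ be the value of $f_i$ on cell $j$. Consider the polytope of matrices $G\in[0,1]^{n\times k}$ whose rows sum to $p$ and which satisfy
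$$\Big\lfloor\sum_{j\le t}F_{ji}\Big\rfloor\le\sum_{j\le t}G_{ji}\le\Big\lceil\sum_{j\le t}F_{ji}\Big\rceil\qquad\text{for all }t\text{ and }i.$$
It contains $F$.

The rows form one laminar family of entries, and the column prefixes form another. The incidence matrix of a union of two laminar families is totally unimodular, so the polytope has integral vertices. With the centers fixed, the cost is linear in $G$. Hence some integral $G$ costs no more than $F$. Summation by parts bounds the change in the load of machine $i$:
$$\Big|\sum_j w_j(G_{ji}-F_{ji})\Big|\le\sum_t(w_t-w_{t+1})\Big|\sum_{j\le t}(G_{ji}-F_{ji})\Big|\le w_1=W(S).\qquad∎$$
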